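# Exact minimax width of confidence bands for variance functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simultaneous confidence bands for the variance function in univariate random design regression, when the mean and the variance lie in known Hölder classes of orders $\alpha$ and $\beta$. For all $\alpha,\beta>0$ we find the smallest asymptotic width of a uniformly valid band, including its constant. The errors are nondegenerate, with more than $4+2/\beta$ moments and equicontinuous third and fourth conditional moments. The design density is equicontinuous and bounded away from zero and infinity, and it is $1/4$-Hölder if $\alpha<\beta/(4\beta+2)$. For $\beta/(4\beta+2)\le\alpha<\beta$, the width is set by the noise level of the infeasible regression of squared errors. For $\alpha>\beta$, skewed errors allow a strictly narrower band. For $\alpha<\beta/(4\beta+2)$, the width is larger by a power of $n$, and its constant is given by an extremal problem over variograms. We also show that a two-step spline estimator is oracle efficient in the supremum norm down to $\alpha=\beta/(4\beta+2)$, below which no estimator is.

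**Keywords:** B-spline; exact constant; heteroscedasticity; infeasible estimator; optimal recovery; variogram

**AMS Subject Classification:** 62G08; 62G15; 62C20

## 1. Introduction

A simultaneous confidence band is the natural tool for judging the shape of a conditional variance. We consider i.i.d. observations $\{(X_i,Y_i)\}_{i=1}^n$ from the model
$$Y=m(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad E(\varepsilon^2\mid X)=\sigma^2(X),\qquad X\in[0,1].\tag{1}$$
The functions $m$ and $\sigma^2$, the density $f$ of $X$ and the conditional law of $\varepsilon$ are unknown.

Song and Yang [1] fitted a spline to squared spline residuals. For continuously differentiable $m$, they showed that this estimator is uniformly close to the *infeasible* one, which is fitted to the true $\varepsilon_i^2$, and they derived bands from this fact. Oracle efficiency of this kind has since been obtained for spline-kernel estimators [2], deterministic designs [3] and missing covariates [4]. These works assume a smooth mean and take the infeasible estimator as the benchmark.

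The effect of a rough mean is known at the level of rates. Let $m$ and $\sigma^2$ have Hölder orders $\alpha$ and $\beta$. Wang et al. [5] for fixed designs, and Shen et al. [6] for random designs, found the minimax rates in pointwise and integrated squared loss. Both rates change at
$$\alpha_*=\beta/(4\beta+2).$$
Recent work [7,8] treats a constant variance in several dimensions. Exact constants in the supremum norm are known for a regression mean with Gaussian noise: see Korostelev [9], Donoho [10] and, for random designs and bands, Gaïffas [11]. A sharp constant for testing constant volatility appears in [12]. We know of no exact constant for a variance band in the presence of an unknown mean.

In this paper we determine that constant for all $\alpha,\beta>0$, under Assumptions (A1)–(A4) below and with known Hölder classes. We also extend the oracle theorem of [1], with a modified first step, to every $\alpha\ge\alpha_*$. The infeasible regression turns out to give the correct width when $\alpha_*\le\alpha<\beta$. It can be beaten when $\alpha>\beta$ and the errors are skewed, and it cannot be matched when $\alpha<\alpha_*$.

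Several tools are borrowed. The optimal recovery duality and the hypercube lower bound follow [9,10]. Differences of close pairs are used in [6,13]. The efficient combination of conditional moments is classical [14]. Splitting a sparse design into clusters follows [6,7], and response laws that are quadratic in the mean appear in [7]. The main new ingredients are the variogram problem, an estimator that attains its value, and priors that match it.

Section 2 states the results, and Section 3 decomposes the estimation error. Section 4 constructs the band, and Section 5 evaluates its width in examples. Proofs are in the Appendix.

## 2. Main results

For $s>0$ and $\ell=\lceil s\rceil-1$, let $H^s(L)$ be the set of functions on an interval with $|g^{(\ell)}(x)-g^{(\ell)}(x')|\le L|x-x'|^{s-\ell}$. Write $\mu_j(x)=E(\varepsilon^j\mid X=x)$ and
$$v^2=\mu_4-\sigma^4,\qquad \Sigma=\begin{pmatrix}\sigma^2&\mu_3\\ \mu_3&v^2\end{pmatrix},\qquad \rho=\frac{\mu_3}{\sigma v},\qquad S=\sigma^2(1-\rho^2).$$
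Thus $\Sigma(x)$ is the conditional covariance matrix of $(\varepsilon,\varepsilon^2)$. Fix positive constants $\alpha,\beta,L_1,L_2,C_0$ and $q>2+1/\beta$. Fix also a modulus of continuity $\omega$, enlarged if necessary so that $\omega(t)/t^{\alpha\wedge\beta\wedge1}\to\infty$ as $t\to0$. Our assumptions are the following.

**(A1)** $m\in H^\alpha(L_1)$, $\|m\|_\infty\le C_0$ and $\sigma^2\in H^\beta(L_2)$.

**(A2)** $C_0^{-1}\le f\le C_0$.

**(A3)** $E(|\varepsilon|^{2q}\mid X=x)\le C_0$ for all $x$.

**(A4)** The eigenvalues of $\Sigma(x)$ are at least $C_0^{-1}$. The functions $f,\mu_3,\mu_4$ have modulus of continuity at most $C_0\omega$. If $\alpha<\alpha_*$, then also $f\in H^{1/4}(C_0)$.

Let $\mathcal P$ be the class of laws satisfying (A1)–(A4). All stochastic orders are uniform over the laws satisfying the stated assumptions.

Sort the sample by $X$ and cut it into consecutive blocks of $k\ge2$ observations, the last block absorbing the remainder. For $i$ in a block $\mathcal B$ with mean response $\bar Y_{\mathcal B}$, put
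$$\hat Z_i=\frac{|\mathcal B|}{|\mathcal B|-1}(Y_i-\bar Y_{\mathcal B})^2.\tag{2}$$
These are the squared residuals of a piecewise constant spline, corrected for degrees of freedom. Let $\hat\sigma^2$ and $\tilde\sigma^2$ be the least squares fits to $\hat Z_i$ and to $\varepsilon_i^2$ by splines of order $p\ge1$ with $N$ equally spaced interior knots. Put $\kappa=\min(\alpha,\beta/2,1/2)$.

**Theorem 2.1.** *Assume (A1)–(A3), $N=n^{1/(2\beta+1)+o(1)}$ and $2\le k\le n^{2\kappa/(2\kappa+1)}$. Then $\|\hat\sigma^2-\tilde\sigma^2\|_\infty=O_p(R_n)$, where*
$$R_n=\Big(\frac kn\Big)^{2\kappa}+\Big(\frac{N\log n}{kn}\Big)^{1/2}+\Big(\frac nk\Big)^{1/q}\frac{N\log n}{n}.\tag{3}$$
*In particular:*

*(a) if $\alpha>\alpha_*$ and $k$ is a sufficiently small positive power of $n$, then $R_n=O(n^{-\beta/(2\beta+1)-\zeta})$ for some $\zeta>0$;*

*(b) if $\alpha\ge1/2$, $\beta\ge1$ and $k=\lceil\sqrt n/\log n\rceil$, then $R_n=o(n^{-1/2})$.*

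The assumptions of [1] imply (A1)–(A3) with integers $\alpha,\beta\ge1$. Part (b) therefore gives the conclusion of Theorem 2.1 of [1] for the residuals (2), with a smaller remainder.

The optimal width involves two extremal constants. The first is
$$J_s=\inf\Big\{\int_{\mathbb R}|g|^s:\ g\in H^\beta(1),\ g(0)=1\Big\},\qquad s\ge2.$$
For the second, let $\alpha<\alpha_*$. Let $\mathcal V$ be the set of variograms $\gamma(t)=\frac12E\{\xi(t)-\xi(0)\}^2$ of processes $\xi$ on $\mathbb R$ with strictly stationary increments and paths in $H^\alpha(1)$. Define
$$A_\alpha=\inf_{\gamma_0,\gamma_1\in\mathcal V}\int_0^\infty\{1-\gamma_1(t)+\gamma_0(t)\}^2dt .$$
Both constants are positive and finite. For a value $\vartheta=(f,\Sigma)$, define the local information
$$I(\vartheta)=\begin{cases}
\dfrac{fJ_2}{L_2^{1/\beta}v^2(1-\rho^2)},&\alpha>\beta,\\[2ex]
f\displaystyle\inf\int_{\mathbb R}(a,g)\Sigma^{-1}(a,g)^{\mathrm T},&\alpha=\beta,\\[2ex]
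\dfrac{fJ_2}{L_2^{1/\beta}v^2},&\alpha_*\le\alpha<\beta,\\[2ex]
\dfrac{f^2A_\alpha J_{2+1/(2\alpha)}}{L_2^{1/\beta}S^2}\Big(\dfrac2{L_1^2}\Big)^{1/(2\alpha)},&\alpha<\alpha_*.
\end{cases}\tag{4}$$
The infimum is over $a\in H^\beta(L_1)$ and $g\in H^\beta(L_2)$ with $g(0)=1$.

Let $(\nu,\theta)=(n,\,2+1/\beta)$ if $\alpha\ge\alpha_*$, and $(\nu,\theta)=(n^2,\,2+1/\beta+1/(2\alpha))$ otherwise. With $\vartheta(x)=(f(x),\Sigma(x))$, put
$$y=\frac{\log\nu}{\beta\theta},\qquad r=\Big(\frac{2y}{\nu}\Big)^{1/\theta},\qquad w(\vartheta)=I(\vartheta)^{-1/\theta},\qquad w_n(x)=r\,w(\vartheta(x)).\tag{5}$$
The next two theorems show that $w_n$ is the optimal half-width.

**Theorem 2.2.** *There are bands $[l_n,u_n]$, depending only on the data and on the class $\mathcal P$, such that for every $\zeta>0$,*
$$\inf_{P\in\mathcal P}P\big\{l_n(x)\le\sigma^2(x)\le u_n(x)\ \text{ and }\ u_n(x)-l_n(x)\le2(1+\zeta)w_n(x),\ \forall x\in[0,1]\big\}\to1.$$

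**Theorem 2.3.** *Let $P_0$ be a law under which $Y$ has mean zero and is independent of $X$. Suppose that it satisfies (A1)–(A4) with $C_0$ replaced by a smaller constant. Let $\mathcal I\subset[0,1]$ be an interval of positive length, and let $0<\zeta<1$. There are classes $\mathcal P_n\subset\mathcal P$, on which $\vartheta(\cdot)$ converges uniformly to its value under $P_0$, such that*
$$\sup_{\hat s_n}\ \inf_{P\in\mathcal P_n}P\big\{|\hat s_n(x)-\sigma^2(x)|\le(1-\zeta)w_n(x),\ \forall x\in\mathcal I\big\}\to0,$$
*where $\hat s_n$ ranges over all estimators. Consequently, any band whose coverage is at least $\pi+o(1)$ uniformly on $\mathcal P$, with $\pi>0$, satisfies*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P_n}P\big\{u_n(x)-l_n(x)>2(1-\zeta)w_n(x)\ \text{for some }x\in\mathcal I\big\}\ge\pi .$$

**Corollary 2.4.** *Let $p\ge\beta$ and $N\asymp n^{1/(2\beta+1)}$, and suppose that a law $P_0$ as in Theorem 2.3 exists. There is an estimator with*
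$$\|\hat s_n-\tilde\sigma^2\|_\infty=o_p\{(\log n/n)^{\beta/(2\beta+1)}\}\quad\text{uniformly on }\mathcal P$$
*if and only if $\alpha\ge\alpha_*$. In that case $\hat\sigma^2$ with $k=\lceil\log n/\log\log n\rceil$ is such an estimator.*

The third line of (4) gives the constant of [9–11] for a regression with noise variance $v^2$, which is the noise variance of the infeasible regression. The first line gives a width smaller by the factor $(1-\rho^2)^{\beta/(2\beta+1)}$.

The lower bound for $\alpha>\beta$ uses only laws with $m\equiv0$, so the first line is also optimal when $m$ is known. Hence knowing $m$ gains nothing if $\alpha>\beta$, and gains exactly the above factor if $\alpha_*\le\alpha<\beta$.

The band of Theorem 2.2 includes the bias in its width and has coverage tending to one. By Theorem 2.3, a lower level does not reduce the width to first order. We make no claim of adaptation to unknown Hölder classes. The lower bound uses error laws that vary with $x$, as the model of [1] permits.

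## 3. Error decomposition

We first compare $\hat Z_i$ with $\varepsilon_i^2$. In a block $\mathcal B$ of size $k'$, let bars denote block averages and put $\Delta_i=m(X_i)-\bar m$. For any weights $\lambda_i$, with sums taken over $\mathcal B$,
$$\sum\lambda_i(\hat Z_i-\varepsilon_i^2)=\mathrm I_{\mathcal B}+\mathrm{II}_{\mathcal B}+\mathrm{III}_{\mathcal B},\tag{6}$$
where
$$\mathrm I_{\mathcal B}=\frac{k'}{k'-1}\sum\lambda_i\Delta_i^2,\qquad \mathrm{II}_{\mathcal B}=\frac{2k'}{k'-1}\sum\lambda_i\Delta_i(\varepsilon_i-\bar\varepsilon),$$
$$\mathrm{III}_{\mathcal B}=\frac{1}{k'-1}\sum\lambda_i\varepsilon_i^2+\frac{k'}{k'-1}\Big(\bar\varepsilon^2\sum\lambda_i-2\bar\varepsilon\sum\lambda_i\varepsilon_i\Big).$$
Given the design, $\mathrm{II}_{\mathcal B}$ has mean zero and $\mathrm{III}_{\mathcal B}$ has mean $(k'-1)^{-1}\sum\lambda_i\{\overline{\sigma^2}-\sigma^2(X_i)\}$. The correction in (2) has thus removed a bias of order $1/k$.

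Next we split the optimal width into bias and noise. Put $h=r^{1/\beta}$, $\delta=r^{1/(2\alpha)}$ and $b=1/\lceil n/\log^2n\rceil$. From (5), $r\ge n^{-\beta/(2\beta+1)}$ for large $n$, and
$$h^{-1}=e^y(2y)^{-1/(\beta\theta)},\qquad b^{\beta\wedge1}+b^{1/2}=o(r),\qquad 2y=\begin{cases}nhr^2,&\alpha\ge\alpha_*,\\ n^2h\delta r^2,&\alpha<\alpha_*.\end{cases}\tag{7}$$
If $\alpha<\alpha_*$, then $\delta/h$ and $n\delta$ tend to zero at polynomial rates.

*The case $\alpha\ge\alpha_*$.* Let $\mathcal A$ consist of the polynomials of degree less than $\alpha$ if $\alpha>\beta$, of $H^\beta(L_1)$ if $\alpha=\beta$, and of all continuous functions if $\alpha<\beta$. Define the cost $\mathcal E=f\int(a,g)\Sigma^{-1}(a,g)^{\mathrm T}$ for $a\in\mathcal A$, and note that
$$(a,g)\Sigma^{-1}(a,g)^{\mathrm T}=g^2/v^2+(a-\mu_3g/v^2)^2/S.\tag{8}$$
A *kernel with bias bound $B$* is a step function $K=(K_1,K_2)^{\mathrm T}$ on a compact interval $W\ni0$ such that
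$$\Big|\int_W(K_1a+K_2g)-g(0)\Big|\le B\tag{9}$$
for all $a\in\mathcal A$ and $g\in H^\beta(L_2)$ on $W$. This forces $K_1=0$ if $\alpha<\beta$. The noise level of $K$ is $\|K\|_\vartheta=(f^{-1}\int K^{\mathrm T}\Sigma K)^{1/2}$.

*The case $\alpha<\alpha_*$.* Let $\mathcal D=\frac12L_1^2(\mathcal V-\mathcal V)$. The set $\mathcal V$ is invariant under $\gamma\mapsto\lambda^{2\alpha}\gamma(\cdot/\lambda)$, so
$$F(z):=\inf_{d\in\mathcal D}\int_0^\infty\{z+d(t)\}^2dt=A_\alpha z^2(2|z|/L_1^2)^{1/(2\alpha)}.\tag{10}$$
Define the cost $\mathcal E=f^2S^{-2}\int F(g(u))du$. A kernel with bias bound $B$ is now a step function $K$ on a rectangle $W\times[0,T]$, together with a number $B_0$, such that
$$\Big|\iint K(u,t)\{g(u)+L_1^2\gamma_u(t)\}\,dt\,du-B_0-g(0)\Big|\le B\tag{11}$$
for all $g\in H^\beta(L_2)$ on $W$ and all measurable families $\gamma_u\in\mathcal V$. Its noise level is $\|K\|_\vartheta=(S/f)(\iint K^2)^{1/2}$.

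In all cases, (8), (10) and the rescaling $g\mapsto tg(t^{-1/\beta}\,\cdot)$, applied also to $a$, give
$$\inf\{\mathcal E:\ g\in H^\beta(L_2)\text{ on }\mathbb R,\ g(0)=t\}=\{t/w(\vartheta)\}^\theta,\qquad t>0.\tag{12}$$
Lemma A.3 provides kernels with $B+\|K\|_\vartheta$ at most $w(\vartheta)+\zeta$, for any $\zeta>0$.

## 4. Implementation

Divide $[0,1]$ into cells $D_j$ of length $b$, and let $n_j$ be the number of design points in $D_j$. Cells with $n_j<2$ are ignored. For a kernel $K$ and a point $x$ with $x+hW\subset[0,1]$, put
$$K^{(j)}=h^{-1}\int_{D_j}K\{(x'-x)/h\}\,dx',$$
where $K$ is zero outside its domain. If $\alpha<\alpha_*$, then $K^{(j)}$ is a function of $t$.

### 4.1. The estimator for $\alpha\ge\alpha_*$

Compute (2) with $k=\lceil\log n/\log\log n\rceil$, and set
$$\check\sigma^2(x)=\sum_j\frac1{n_j}\sum_{X_i\in D_j}\big(K^{(j)}_1Y_i+K^{(j)}_2\hat Z_i\big).\tag{13}$$

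### 4.2. The estimator for $\alpha<\alpha_*$

Choose $M\ge T$ and a *tuning* $(m_*,s_*,c_*)$ from a fixed bounded set. We call the tuning $z$-accurate at $x$ if its coordinates are within $z$ of $m(x)$, $\sigma^2(x)$ and $\mu_3(x)/v^2(x)$. Put
$$U_i=Y_i-m_*-c_*\{(Y_i-m_*)^2-s_*\},\qquad \bar K^{(j)}(t)=\frac{1_{[0,M]}(t)}M\int_0^TK^{(j)}(t')dt'.$$
Regard each cell as a circle of circumference $b$. For $X_i,X_l\in D_j$, let $t_{il}$ be their circular distance divided by $\delta$, and put
$$H_j(i,l)=\frac b{2\delta}\Big[\bar K^{(j)}(t_{il})\frac{(Y_i-Y_l)^2}2-(K^{(j)}-\bar K^{(j)})(t_{il})\,U_iU_l\Big].$$
With $\bar H_j$ the average of $H_j$ over the pairs in $D_j$, set
$$\check\sigma^2(x)=\sum_j\bar H_j-rB_0.\tag{14}$$

### 4.3. The band

Let $\Theta$ be a compact set of pairs $(f,\Sigma)$, with $f>0$ and $\Sigma$ positive definite, containing all values allowed in $\mathcal P$. Fix $\zeta\in(0,1)$.

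*Step 1.* Estimate $f$ by a histogram with $\lceil\log n\rceil$ equal bins. Estimate $m$ and $\Sigma$ from the bin averages of $Y,\dots,Y^4$. Projection onto $\Theta$ gives a pilot estimator $\hat\vartheta(x)$.

*Step 2.* Choose finitely many kernels such that $\min(B+\|K\|_\vartheta)\le w(\vartheta)+2\zeta$ for all $\vartheta\in\Theta$. Choose also two one-sided kernels, with $W=[0,1]$ and $W=[-1,0]$, for which $B\le\zeta$.

*Step 3.* Take an equally spaced grid $\{x_l\}$ in $[0,1]$, containing both endpoints, whose spacing is asymptotically a small multiple of $h$. If $x_l+hW\subset[0,1]$ for all the chosen kernels, compute $\check\sigma^2(x_l)$ with the one that minimises $B+\|K\|_{\hat\vartheta(x_l)}$. Otherwise use the one-sided kernel that fits. In (14), use the point of a fine finite net that is nearest to the pilot estimate of the tuning.

*Step 4.* Let $l_n$ and $u_n$ be the lower and upper envelopes of all $g\in H^\beta(L_2)$ satisfying
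$$|g(x_l)-\check\sigma^2(x_l)|\le r\{w(\hat\vartheta(x_l))+5\zeta\}\quad\text{for every }l.\tag{15}$$
If there is no such $g$, put $l_n=u_n=0$.

Theorem 2.2 is obtained by letting $\zeta$ decrease slowly with $n$.

## 5. Examples

For $\beta\le1$ the extremal function in $J_s$ is $(1-|u|^\beta)_+$. Take $\beta=1$, so that $J_s=2/(s+1)$ and $\alpha_*=1/6$. Then
$$w_n=\Big(\frac{L_2v^2\log n}{nf}\Big)^{1/3}\ \ (1/6\le\alpha<1),\qquad w_n=\Big(\frac{L_2v^2(1-\rho^2)\log n}{nf}\Big)^{1/3}\ \ (\alpha>1).$$
For symmetric errors the two formulae agree. For centred exponential errors $\rho^2=1/2$, so the second width is $2^{-1/3}\approx0.79$ times the first.

For $\beta=1$ and $\alpha=1/10$,
$$w_n=\Big(\frac{L_2L_1^{10}\sigma^4(1-\rho^2)^2\log n}{16A_{1/10}\,n^2f^2}\Big)^{1/8}.$$
The kurtosis now enters only through $\rho$. We have no closed form for $A_\alpha$. The bound $0\le\gamma(t)\le t^{2\alpha}/2$ gives
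$$A_\alpha\ge\int_0^\infty(1-t^{2\alpha}/2)_+^2dt=\frac{2^{1/(2\alpha)}\,8\alpha^2}{(2\alpha+1)(4\alpha+1)}.\tag{16}$$

## Appendix

The letter $C$ denotes constants that do not depend on $n$, on the law or on the location $x$. We use two elementary facts.

**(T)** Let $g\in H^s(L)$ on an interval of length one. Suppose that $g$ is bounded in $L^2$, or at $\lceil s\rceil$ well separated points. Then $g$ and its derivatives of order less than $s$ are bounded, and $g$ is Hölder of order $s\wedge1$, with constants depending only on these bounds, $s$ and $L$.

This follows from Taylor's formula and the equivalence of norms on polynomials. It shows that $m$ and $\sigma^2$ are uniformly Hölder of orders $\alpha\wedge1$ and $\beta\wedge1$, and that $J_s>0$. A smooth bump shows that $J_s<\infty$.

**(D)** By Chernoff's inequality, $n_j=\{1+o(1)\}n\int_{D_j}f$ for all $j$, with probability tending to one. We work on this event, which depends only on the cell memberships. On it, an interval of length $d\ge b$ contains at most $Cnd$ design points, and every block has diameter at most $C(k/n+b)$.

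**Lemma A.1.** *Let $\xi_j$ be independent and centred, with $\sum E\xi_j^2\le V_2$ and $\sum E|\xi_j|^q\le V_q$. For all $\tau,t>0$,*
$$P\Big\{\Big|\sum\xi_j\Big|>\sqrt{2V_2t}+\tau t+V_q\tau^{1-q}\Big\}\le2e^{-t}+V_q\tau^{-q}.$$

*Proof.* Replace $\xi_j$ by $\xi_j1_{\{|\xi_j|\le\tau\}}$. This changes the sum with probability at most $V_q\tau^{-q}$, and changes its mean by at most $V_q\tau^{1-q}$. Apply Bernstein's inequality to the recentred terms, which are bounded by $2\tau$. ∎

**Proposition A.1.** *Let the assumptions of Theorem 2.1 hold, and put $h_0=1/(N+1)$. Consider $O(N)$ weight vectors $(\lambda_i)$ that depend only on the design. Suppose that each satisfies $|\lambda_i|\le C/(nh_0)$ and vanishes for $X_i$ outside an interval of length $Ch_0$. Then $\max|\sum_i\lambda_i(\hat Z_i-\varepsilon_i^2)|=O_p(R_n)$, where the maximum is over these vectors.*

*Proof.* Condition on the design, and let $d_{\mathcal B}$ be the diameter of $\mathcal B$. The restriction on $k$ and (D) give $k\le nh_0$ for large $n$, and $kd_{\mathcal B}^{2\kappa}\le C$. At most $Cnh_0/k$ blocks meet the support of a weight vector, and their diameters sum to at most $Ch_0$.

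The mean of (6) is at most $Ckd_{\mathcal B}^{2\kappa}/(nh_0)$ in absolute value. Since $2\kappa\le1$, Hölder's inequality bounds the sum of these means by $C(k/n)^{2\kappa}$.

The Marcinkiewicz–Zygmund inequality gives $\|\sum c_i\varepsilon_i\|_{2q}\le C(\sum c_i^2)^{1/2}$ for any constants $c_i$. Hence
$$\|\mathrm{II}_{\mathcal B}\|_q+\|\mathrm{III}_{\mathcal B}\|_q\le C(k^{1/2}d_{\mathcal B}^\kappa+1)/(nh_0)\le C/(nh_0).$$
The blocks are independent. Lemma A.1 therefore applies with $V_2=C/(knh_0)$ and $V_q=Ck^{-1}(nh_0)^{1-q}$. Take $t=\log n$ and $\tau=C'(n/k)^{1/q}/(nh_0)$. The failure probability, summed over all vectors, is $O(N/n)+O(C'^{-q})$, and $C'$ may be taken arbitrarily large. ∎

**Proof of Theorem 2.1.** Let $\phi_j$ be the B-splines, normalised to sum to one, and put
$$G=\Big((nh_0)^{-1}\sum_i\phi_j(X_i)\phi_l(X_i)\Big)_{j,l}.$$
By (A2) and the $L^2$ stability of B-splines [15], the eigenvalues of $EG$ lie in a fixed compact subset of $(0,\infty)$. The matrix $G$ has fixed bandwidth, and Bernstein's inequality shows that the entries of $G-EG$ are uniformly $o_p(1)$. So the eigenvalues of $G$ also lie in such a set, with probability tending to one.

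The inverse of a positive definite band matrix has entries that decay geometrically away from the diagonal, with constants depending only on the bandwidth and the spectral bounds [16]. Thus the absolute row sums of $G^{-1}$ are bounded. Consequently the spline fit $\hat g$ to any responses $Z_i$ satisfies
$$\|\hat g\|_\infty\le C\max_j\Big|(nh_0)^{-1}\sum_i\phi_j(X_i)Z_i\Big|.\tag{A1}$$
Take $Z_i=\hat Z_i-\varepsilon_i^2$ and apply Proposition A.1 to obtain (3).

Part (a) follows from $2\kappa>\beta/(2\beta+1)>1/q$. In part (b), $\kappa=1/2$ and the three terms of (3) are $O(n^{-1/2}/\log n)$, $O(n^{-7/12+o(1)})$ and $o(n^{-3\beta/(4\beta+2)})$. ∎

**Lemma A.2.** *Let $\alpha<\alpha_*$.*

*(a) The set $\mathcal V$ is convex, and compact for locally uniform convergence.*

*(b) Fix $M$. As $\ell\to\infty$, the uniform distance on $[0,M]$ from the function $t\mapsto(2\ell)^{-1}\int_0^\ell\{\xi(u+t)-\xi(u)\}^2du$ to $\mathcal V$ tends to zero, uniformly in $\xi\in H^\alpha(1)$.*

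*(c) We have $0<A_\alpha<\infty$. For each $\zeta>0$, there are bounded, centred, stationary processes $\eta_0,\eta_1$, with a finite range of dependence and paths in $H^\alpha(1)$, such that $c(t)=E\eta_1(0)\eta_1(t)-E\eta_0(0)\eta_0(t)$ satisfies $c(0)=1$ and $\int_0^\infty c^2\le A_\alpha+\zeta$.*

*Proof.* The paths in $H^\alpha(1)$ that vanish at zero form a compact set. The laws on this set with stationary increments form a weakly compact convex set, and the variogram is a continuous affine function of the law. This proves (a).

For (b), take any sequence $(\xi_j,\ell_j)$ with $\ell_j\to\infty$, and let $U_j$ be uniform on $[0,\ell_j]$. The laws of $\xi_j(U_j+\cdot)-\xi_j(U_j)$ have a convergent subsequence. Shifting $U_j$ by $t$ changes its law by at most $|t|/\ell_j$ in total variation. So the limit has stationary increments, which proves (b).

For (c) we use three operations.

*Rescaling.* Suppose that the Hölder constant is finite and $c(0)>0$. Dividing both processes by $c(0)^{1/2}$ and dilating time makes both quantities equal to one. If they were $1+o(1)$, this changes $\int c^2$ by a factor $1+o(1)$.

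*Cutting.* Let $\tilde\xi$ be centred and stationary, with $|\tilde\xi|\le C_1$ and paths in $H^\alpha(L)$. Cut $\mathbb R$ at the points of a Poisson process of intensity $R^{-2}$. Let $\chi(t)$ be the minimum of $1$ and $R^{-1}$ times the distance from $t$ to the nearest cut. On each gap of length at most $R^3$, let $\eta$ be $\chi$ times an independent copy of $\tilde\xi$. On longer gaps let $\eta=0$.

The process $\eta$ is centred and stationary, with range of dependence at most $2R^3$. Since $\chi$ vanishes at the cuts, the paths of $\eta$ lie in $H^\alpha(L+2C_1R^{-\alpha})$. Its covariance is that of $\tilde\xi$ multiplied by
$$\Phi_R(t)=E\big[\chi(0)\chi(t)1\{0\text{ and }t\text{ lie in one gap of length at most }R^3\}\big].$$
Here $0\le\Phi_R\le1$, and $\Phi_R(t)\to1$ as $R\to\infty$.

Cutting a constant path with a random sign, rescaling, and taking $\eta_0=0$ shows that $A_\alpha<\infty$. Positivity is (16).

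*Filtering.* Let $\xi_0,\xi_1$ have variograms that nearly attain $A_\alpha$, so that $c_\circ=1-\gamma_1+\gamma_0\in L^2(\mathbb R)$. Let $\varphi_s$ be the uniform density on $[0,s]$, and put
$$\varphi=\frac1{\log R}\int_R^{R^2}\varphi_s\frac{ds}s,\qquad\tilde\xi_i=\xi_i-\varphi*\xi_i.$$
These processes are bounded and stationary. We centre each by multiplying it by an independent random sign.

The function $\varphi_s*\xi_i$ has derivative at most $s^{\alpha-1}$ in absolute value. Hence the increments of $\xi_i-\varphi_s*\xi_i$ at lag $t>0$ are at most $\min(2s^\alpha,\ t^\alpha+ts^{\alpha-1})$. Integrating separately over $s<t$ and $s\ge t$ shows that $\tilde\xi_i\in H^\alpha(1+C/\log R)$.

Let $\lambda$ be the unit mass at zero minus $\varphi(u)du$, and let $\lambda^-$ be its reflection. Since $\lambda$ has total mass zero, $\tilde\xi_i$ has covariance $-\lambda*\lambda^-*\gamma_i$, and the difference of the two covariances is $\tilde c=\lambda*\lambda^-*c_\circ$. As $R\to\infty$, we have $\|\varphi\|_2\to0$, and the Fourier transform of $\varphi$ tends to zero away from the origin. The Cauchy–Schwarz inequality gives $\tilde c(0)\to1$, and Plancherel's theorem gives $\tilde c\to c_\circ$ in $L^2$.

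Now filter with a large $R$, cut with a much larger $R$, and rescale. Dominated convergence gives (c). ∎

**Lemma A.3.** *For each $\vartheta\in\Theta$ and $\zeta>0$, there is a kernel with $B+\|K\|_\vartheta\le w(\vartheta)+\zeta$. There are also kernels with $W=[0,1]$ or $W=[-1,0]$ and $B\le\zeta$.*

*Proof.* For an integer $T$, let $\Pi_T$ average a function over the cells of a grid of mesh $1/T$. The domain is $[-T,T]$ if $\alpha\ge\alpha_*$, and $[-T,T]\times[0,T]$ otherwise. Let $\mathcal C_T$ be the set of pairs $(g(0),\Xi)$, with $g\in H^\beta(L_2)$ on $[-T,T]$ and $\Xi$ as follows.

- If $\alpha\ge\alpha_*$, then $\Xi=\Pi_T(a,g)$ with $a\in\mathcal A$, and $|\Xi|^2=f\int\Xi\Sigma^{-1}\Xi^{\mathrm T}$.
- If $\alpha<\alpha_*$, then $\Xi=\Pi_T\{g(u)+d_u(t)\}$, where $d_u\in\mathcal D$ is constant in $u$ on each grid cell, and $|\Xi|^2=f^2S^{-2}\iint\Xi^2$.

The set $\mathcal C_T$ is convex and symmetric, and the norm dual to $|\cdot|$ is $\|\cdot\|_\vartheta$. Put $w'=w(\vartheta)+\zeta$. We claim that for some $T$, the set $\mathcal C_T$ misses $\mathcal O=\{(t,\Xi):t>w',\ |\Xi|<1\}$.

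Suppose not. Scaling down gives, for each $T$, an element with $g_T(0)=w'$ and $|\Xi_T|<1$. Then $\Pi_Tg_T$ is bounded in $L^2[-1,1]$. This follows from (8) in the first case, and from $|d_u|\le L_1^2$ on $[0,1]$ in the second.

The difference between $g_T$ and its Taylor polynomial at zero is locally bounded, uniformly in $T$. Also, $\Pi_T$ tends to the identity on polynomials of fixed degree. Hence these Taylor polynomials are bounded. Along a subsequence, $g_T$ and $\Pi_Tg_T$ converge locally uniformly to some $g\in H^\beta(L_2)$ on $\mathbb R$ with $g(0)=w'$.

If $\alpha\ge\beta$, the same argument gives a limit $a\in\mathcal A$ of $a_T$. If $\alpha_*\le\alpha<\beta$, drop the second term of (8) and take $a=\mu_3g/v^2$. If $\alpha<\alpha_*$, compactness of $\mathcal D$ and Fatou's lemma give, for each $u$,
$$\liminf_T\ \inf_{d\in\mathcal D}\int_0^T\{\Pi_Tg_T(u)+\Pi_Td(t)\}^2dt\ge F(g(u)).$$
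In every case Fatou's lemma in $u$ yields $\mathcal E\le1$. This contradicts (12) and proves the claim.

Separate $\mathcal C_T$ from the open convex set $\mathcal O$. We obtain $\lambda_0$, $B$ and a step function $K$ on the grid such that $\lambda_0t-\int K\cdot\Xi$ is at most $B$ on $\mathcal C_T$ and exceeds $B$ on $\mathcal O$. Since $0\in\mathcal C_T$, we have $B\ge0$. Taking $\Xi=0$ in $\mathcal O$ shows that $\lambda_0>0$, so we may assume $\lambda_0=1$.

The inequality on $\mathcal O$ gives $B+\|K\|_\vartheta\le w'$. The inequality on $\mathcal C_T$ gives (9) by symmetry. If $\alpha<\alpha_*$, it gives
$$\Big|\iint Kg-g(0)\Big|+\int\sup_{d\in\mathcal D}\Big\{\int K(u,t)d(t)dt\Big\}du\le B.$$
The supremum is half the length of the interval $\{L_1^2\int K(u,t)\gamma(t)dt:\gamma\in\mathcal V\}$. Thus (11) holds when $B_0$ is the integral over $u$ of the midpoint of this interval.

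For the one-sided kernels, take a step function $K_0$ on $[0,1]$ with $\int K_0=1$ and $\int u^jK_0(u)du=0$ for $1\le j<\beta$. If $\alpha\ge\alpha_*$, use $K_1=0$ and $K_2(u)=z^{-1}K_0(u/z)$. Otherwise use $K(u,t)=z^{-2}K_0(u/z)1_{[0,z]}(t)$ and $B_0=0$. Then $B=O(z^\beta+z^{2\alpha})$. Take $z$ small, and reflect to obtain the other side. ∎

**Proposition A.2.** *Assume (A1)–(A4). Fix a kernel and $\zeta>0$, and consider $O(1/h)$ nonrandom points $x$ with $x+hW\subset[0,1]$. If $\alpha<\alpha_*$, take $M$ large and then $z$ small, fix a finite set of tunings, and consider at each $x$ all those that are $z$-accurate. With probability tending to one, simultaneously for all these choices,*
$$|\check\sigma^2(x)-\sigma^2(x)|\le r\{B+\|K\|_{\vartheta(x)}+\zeta\}.$$
*If the number of points is bounded, the term $\|K\|_{\vartheta(x)}$ can be omitted.*

*Proof.* We show that, up to a uniform error $o_p(r)$, the estimator is a sum of conditionally independent terms with
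$$|\text{bias}|\le r(B+\zeta/3),\qquad V_2\le\frac{r^2}{2y}\big(\|K\|_{\vartheta(x)}+\zeta/3\big)^2,\qquad V_q\le C(r^2\log^3n)^{q-1}.\tag{A2}$$
This suffices. Apply Lemma A.1 with $t=y$ and $\tau=r/\log^2n$. Then $\tau y+V_q\tau^{1-q}=o(r)$. The failure probability is at most $2e^{-y}+r^{q-2}(\log n)^C$, which is $o(h)$ by (7) and $\beta(q-2)>1$. A union bound gives the first assertion. Chebyshev's inequality gives the second, since $V_2=o(r^2)$.

*The case $\alpha\ge\alpha_*$.* Apply Proposition A.1 with $N\sim1/h$. We have $R_n=o(r)$, because $2\kappa\ge\beta/(2\beta+1)$, $k=o(\log n)$, $k\to\infty$ and $n^{1/q}r\to0$. So we may replace $\hat Z_i$ by $\varepsilon_i^2$ in (13).

Given the design, the resulting mean is
$$\int\{K_1(u)m(x+hu)+K_2(u)\sigma^2(x+hu)\}du+O(b^{\beta\wedge1}).$$
The function $\sigma^2(x+h\,\cdot)/r$ belongs to $H^\beta(L_2)$. The function $m(x+h\,\cdot)/r$ belongs to $\mathcal A$, up to an error $O(h^{\alpha-\beta})$ when $\alpha>\beta$. Hence (9) bounds the bias by $rB+o(r)$.

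By (D), (A4) and the Cauchy–Schwarz inequality in each cell, the variance is at most
$$\frac{1+o(1)}{nbf(x)}\sum_jK^{(j)\mathrm T}\Sigma(x)K^{(j)}\le\frac{1+o(1)}{nh}\|K\|^2_{\vartheta(x)}.$$
There are $O(nh)$ terms with weights $O(1/(nh))$, so $V_q\le C(nh)^{1-q}$. By (7), this proves (A2).

*The case $\alpha<\alpha_*$: bias.* Condition on the cell memberships. The cells are then independent. Within $D_j$ the design points are i.i.d. with density $\tilde f/b$, where $\tilde f=bf/\int_{D_j}f=1+O(b^{1/4})$.

For $x'\in D_j$ and $0\le t\le M$, let $x''$ be $x'$ shifted by $\delta t$ around the circle. Write $\langle\cdot\rangle$ for the Lebesgue average over $x'\in D_j$. The shift wraps around for a fraction at most $M\delta/b=o(1)$ of the points. Their contribution to $\langle|x'-x''|^{2\alpha}\rangle$ is at most $Mr(\delta/b)^{1-2\alpha}=o(r)$, so $\langle|x'-x''|^{2\alpha}\rangle=O(r)$.

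Put $\Gamma_j(t)=\frac12\langle\{m(x')-m(x'')\}^2\rangle$. Extend $m|_{D_j}$ by constants and apply Lemma A.2(b), after rescaling by $\delta$, with $\ell=b/\delta$. This gives $\gamma_j\in\mathcal V$ with
$$\Gamma_j(t)=rL_1^2\gamma_j(t)+o(r),\qquad0\le t\le M.\tag{A3}$$

Let $\tilde U(x')=\tilde f(x')E(U\mid X=x')$. By the symmetry of $H_j$,
$$\begin{aligned}E\bar H_j={}&\int_0^M\bar K^{(j)}(t)\Big\langle\frac{\sigma^2(x')+\sigma^2(x'')+\{m(x')-m(x'')\}^2}{2}\,\tilde f(x')\tilde f(x'')\Big\rangle dt\\&-\int_0^M(K^{(j)}-\bar K^{(j)})(t)\,\langle\tilde U(x')\tilde U(x'')\rangle dt.\end{aligned}$$
Since $\langle\tilde f\rangle=1$, we have $\langle\tilde f(x')\tilde f(x'')\rangle=1+O(b^{1/2})$. By (7), the first average therefore equals $\sigma^2(x^{(j)})+\Gamma_j(t)+o(r)$ for any $x^{(j)}\in D_j$.

For the second average, note that $E(U\mid X=\cdot)=\Delta-c_*(\Delta^2+\sigma^2-s_*)$, where $\Delta=m-m_*=O(z)+o(1)$ on the cells concerned. As $\alpha<\min(\beta,1/4)$,
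$$\tilde U(x')-\tilde U(x'')=m(x')-m(x'')+\{O(z)+o(1)\}|x'-x''|^\alpha.$$
The shift preserves Lebesgue measure on the circle, so
$$\langle\tilde U(x')\tilde U(x'')\rangle=\langle\tilde U^2\rangle-\Gamma_j(t)+\{O(z)+o(1)\}r.$$
The term $\langle\tilde U^2\rangle$ drops out, because $K^{(j)}-\bar K^{(j)}$ integrates to zero. Summing over the cells gives
$$\sum_jE\bar H_j=\sum_j\int K^{(j)}(t)\{\sigma^2(x^{(j)})+\Gamma_j(t)\}dt+\{O(z)+o(1)\}r.$$
By (A3) and (11), the bias of (14) is at most $r\{B+O(z)+o(1)\}$.

*The case $\alpha<\alpha_*$: moments.* Hoeffding's variance formula gives
$$\operatorname{Var}\bar H_j\le\frac{2EH_j^2}{n_j(n_j-1)}+\frac4{n_j}E\big[\{E(H_j(i,l)\mid X_i,Y_i)\}^2\big].$$
The last expectation is $O(b^2/h^2)$. Over the $O(h/b)$ cells concerned, the second terms thus sum to $O(1/(nh))=o(1/(n^2h\delta))$.

On these cells $E(U^2\mid X)=S(x)+O(z)+o(1)$. Moreover $\|\bar K^{(j)}\|_2\le(T/M)^{1/2}\|K^{(j)}\|_2$. The triangle inequality in $L^2$ gives
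$$EH_j^2\le\frac b{2\delta}\{S(x)+CM^{-1/2}+O(z)+o(1)\}^2\|K^{(j)}\|_2^2,$$
with $C$ independent of $M$. Since $\sum_j\|K^{(j)}\|_2^2\le(b/h)\iint K^2$, we obtain
$$\sum_j\operatorname{Var}\bar H_j\le\frac{\{\|K\|_{\vartheta(x)}+CM^{-1/2}+O(z)+o(1)\}^2}{n^2h\delta}.$$

Finally, Jensen's inequality and (A3) of Section 2 give $E|\bar H_j|^q\le E|H_j|^q\le C(b/h)^q(b/\delta)^{q-1}$. Hence $V_q\le C\{b^2/(h\delta)\}^{q-1}\le C(r^2\log^3n)^{q-1}$. Choosing $M$ and then $z$ proves (A2). ∎

**Proof of Theorem 2.2.** The function $w$ is continuous, positive and bounded on $\Theta$. For $\alpha=\beta$, this holds because nearby values of $\vartheta$ give costs whose ratio is uniformly close to one. Each $\|K\|_\vartheta$ is also continuous. Lemma A.3 and compactness therefore supply the finite family in Step 2 of Section 4.3.

The pilot estimators are uniformly consistent. Their biases vanish by equicontinuity. Their stochastic errors vanish by the von Bahr–Esseen inequality, since $Y^4$ has a bounded conditional moment of order $q/2>1$.

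With probability tending to one, the selected tunings are thus $z$-accurate, provided that the net is fine enough. Likewise the selected interior kernels satisfy $B+\|K\|_{\vartheta(x_l)}\le w(\vartheta(x_l))+3\zeta$. Only boundedly many grid points use the one-sided kernels. Proposition A.2 holds simultaneously for the finitely many kernels and tunings, so it applies to the selected ones:
$$|\check\sigma^2(x_l)-\sigma^2(x_l)|\le r\{w(\vartheta(x_l))+4\zeta\}\quad\text{for all }l.$$
Therefore $\sigma^2$ satisfies (15), and the band covers it.

If $g_1$ and $g_2$ both satisfy (15), they differ at $x_l$ by at most $2r\{w(\vartheta(x_l))+6\zeta\}$. The function $(g_1-g_2)(h\,\cdot)/r$ lies in $H^\beta(2L_2)$. By (T), it is Hölder of order $\beta\wedge1$, with a constant that does not depend on the grid once the grid is fine. A small enough spacing thus gives
$$u_n(x)-l_n(x)\le2r\{w(\vartheta(x))+7\zeta\}\quad\text{for all }x.$$
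For each fixed $\zeta$, all this holds with probability tending to one uniformly on $\mathcal P$. A diagonal choice $\zeta=\zeta_n\to0$ completes the proof. ∎

**Lemma A.4.** *Let $Q^\pm=\bigotimes_jQ_j^\pm$ be finite products of probability measures with $dQ_j^\pm=(1\pm\Delta_j)dQ_j$ and $|\Delta_j|\le z\le1/4$. Put $\mathcal J=\sum_j\int\Delta_j^2dQ_j$. Then*
$$\int\min(dQ^+,dQ^-)\ge\tfrac12\exp\{-(\tfrac12+z)\mathcal J-3\sqrt{\mathcal J}\}.$$

*Proof.* Under $\bigotimes Q_j$, each of the sums $\sum\log(1\pm\Delta_j)$ has mean at least $-(\frac12+z)\mathcal J$ and variance at most $2\mathcal J$. By Chebyshev's inequality, both are at least $-(\frac12+z)\mathcal J-3\sqrt{\mathcal J}$ with probability at least $1/2$. Integrate over this event. ∎

**Proof of Theorem 2.3.**

*Step 1: perturbed laws.* Let $e$ have the law of $Y$ under $P_0$, with variance $\sigma_0^2$ and matrix $\Sigma_0$. Truncate and centre the vector $(e,e^2)^{\mathrm T}$, and then apply a linear map. This yields a bounded function $\psi=(\psi_1,\psi_2)^{\mathrm T}$ such that $E\psi(e)=0$ and $E\{\psi(e)(e,e^2)\}$ is the identity matrix. By raising the truncation level, $\Psi=E\psi\psi^{\mathrm T}$ can be made arbitrarily close to $\Sigma_0^{-1}$.

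For small functions $a$ and $g$, keep the design of $P_0$. Given $X=x$, let $Y$ have density
$$1+a(x)\psi_1+\{g(x)+a(x)^2\}\psi_2\tag{A4}$$
relative to the law of $e$. Then $m=a$ and $\sigma^2=\sigma_0^2+g$.

Suppose that $a\in H^\alpha(L_1)$ and $g\in H^\beta(L_2)$, and that both are uniformly $o(1)$. The moments $\mu_3,\mu_4$ are polynomials in $(a,g)$. Their increments at lag $t$ are therefore at most $\min\{o(1),Ct^{\alpha\wedge\beta\wedge1}\}\le C_0\omega(t)$. The other assumptions hold because $P_0$ satisfies them with a smaller constant. So the law belongs to $\mathcal P$ for large $n$, and $\Sigma(\cdot)\to\Sigma_0$ uniformly.

*Step 2: the bump.* Fix an interior point $x_0$ of $\mathcal I$, and put $\vartheta_0=(f(x_0),\Sigma_0)$. By (12), there is $g_0\in H^\beta(L_2)$ with $g_0(0)>(1-\zeta/2)w(\vartheta_0)$ and cost $\mathcal E<1$. If $\alpha\ge\alpha_*$, it comes with a function $a_0$. This is zero if $\alpha>\beta$, lies in $H^\beta(L_1)$ if $\alpha=\beta$, and equals $\mu_3g_0/v^2$ if $\alpha<\beta$.

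We may take these functions compactly supported. Indeed, by (T) their derivatives of order less than $\beta$ are bounded. Multiplication by a smooth cutoff at a large scale therefore raises the Hölder constants by only $o(1)$, and does not raise the cost. Multiplication by a constant slightly less than one restores the Hölder bounds.

If $\alpha<\alpha_*$, take independent processes $\eta_0,\eta_1$ from Lemma A.2(c). For a small $z>0$, put
$$\Lambda(u)=\{2(|g_0(u)|+z)/L_1^2\}^{1/(2\alpha)}.$$
Let $\bar f$ be the maximum of $f$ on a short closed interval $\mathcal I_0\subset\mathcal I$ around $x_0$. By (8) and (10), we can choose $\psi$, $\mathcal I_0$, $z$ and the processes so that, for some $\zeta'>0$,
$$\begin{aligned}\bar f\int(a_0,g_0)\Psi(a_0,g_0)^{\mathrm T}&<1-2\zeta'&&\text{if }\alpha\ge\alpha_*,\\ \bar f^2\Psi_{11}^2\int g_0^2\Lambda\int_0^\infty c^2&<1-2\zeta'&&\text{if }\alpha<\alpha_*.\end{aligned}\tag{A5}$$
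Shortening $\mathcal I_0$ if necessary, we also have $(1-\zeta)w_n<rg_0(0)$ on $\mathcal I_0$, for large $n$ and all laws of Step 1.

*Step 3: reduction to testing.* Place $n_0\asymp1/h$ points $x_l$ in $\mathcal I_0$, spaced by a large multiple of $h$. The *window* of $x_l$ is an interval of length $Ch$ containing the support of its bump. For independent uniform signs $s_l$, put
$$g(x)=\sum_ls_l\,r\,g_0\{(x-x_l)/h\}.$$
The large spacing ensures that $g\in H^\beta(L_2)$.

Steps 4 and 5 specify $a$ separately in each window, and $\mathcal P_n$ is the set of all resulting laws. Given the design and the signs, the responses in different windows will be independent, with laws $Q_l^{s_l}$.

On the event in the theorem, $\hat s_n(x_l)-\sigma_0^2$ has sign $s_l$ for every $l$. Given the design, no procedure recovers all the signs with probability greater than
$$\prod_l\Big\{1-\tfrac12\int\min(dQ_l^+,dQ_l^-)\Big\}.\tag{A6}$$
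We shall show that, with probability tending to one uniformly in $l$, Lemma A.4 applies to $Q_l^\pm$ with $\max_j|\Delta_j|=o(1)$ and
$$\mathcal J_l\le2(1-\zeta')y.\tag{A7}$$
By Markov's inequality, at least half of the windows then satisfy (A7), with probability tending to one. On that event (A6) is at most $\exp\{-\frac14n_0e^{-(1-\zeta'/2)y}\}$ for large $n$. This tends to zero by (7), which proves the first assertion. The second follows by taking $\hat s_n=(l_n+u_n)/2$.

*Step 4: the case $\alpha\ge\alpha_*$.* Put $a(x)=\sum_ls_lra_0\{(x-x_l)/h\}$. This belongs to $H^\alpha(L_1)$. For $\alpha<\beta$ the reason is that its Hölder constant is $O(h^{\beta-\alpha})$.

The laws $Q_l^\pm$ are products over observations. With $u_i=(X_i-x_l)/h$, formula (A4) gives
$$\Delta_i=\{1+O(r^2)\}\,r\,\{a_0(u_i)\psi_1+g_0(u_i)\psi_2\}.$$
Hence
$$\mathcal J_l=\{1+o(1)\}\,r^2\sum_i\{(a_0,g_0)\Psi(a_0,g_0)^{\mathrm T}\}(u_i).$$
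By (A5) and (7), $r^2$ times the sum has mean at most $2(1-2\zeta')y$. Its variance is $O(nhr^4)=o(1)$. This proves (A7).

*Step 5: the prior for $\alpha<\alpha_*$.* Use independent copies of $(\eta_0,\eta_1)$ in the different windows. In window $l$, put
$$t(x)=\int_{x_l}^x\frac{dx'}{\delta\Lambda\{(x'-x_l)/h\}},\qquad a(x)=\{2|g(x)|\}^{1/2}\times\begin{cases}\eta_0(t(x)),&g(x)\ge0,\\ \eta_1(t(x)),&g(x)<0.\end{cases}$$
Outside the windows put $a=0$. Since $c(0)=1$,
$$Ea(x)=0,\qquad E\{g(x)+a(x)^2\}=|g(x)|\,\{1+2E\eta_0(0)^2\}.$$
These do not depend on $s_l$. Thus a single response has the same mixture law under both signs.

We check that $a\in H^\alpha(L_1)$ for large $n$. Because $\alpha<(\beta\wedge1)/2$, the function $|g|^{1/2}$ has $\alpha$-Hölder constant $O(r^{1/2}h^{-\alpha})=O\{(\delta/h)^\alpha\}=o(1)$. There are three cases for a pair $x,x'$.

- If $|x-x'|\ge C_1\delta$ with $C_1$ large, the required bound follows from $|a|\le C\delta^\alpha$.
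- If $g$ has a zero in the closed interval between $x$ and $x'$, then $|a(x)|+|a(x')|=o(1)|x-x'|^\alpha$.
- Otherwise both points use the same process, and $\Lambda$ changes between them by a factor $1+o(1)$. With $u=(x-x_l)/h$,
$$\frac{|a(x)-a(x')|}{|x-x'|^\alpha}\le\frac{\{2r|g_0(u)|\}^{1/2}}{\{\delta\Lambda(u)\}^\alpha}+o(1)=L_1\Big\{\frac{|g_0(u)|}{|g_0(u)|+z}\Big\}^{1/2}+o(1)\le L_1.$$

*Step 6: the likelihood for $\alpha<\alpha_*$.* Given the signs, $a$ has range of dependence at most $C_2\delta$. Call two design points in a window *close* if they are within $C_2\delta$ of each other, and form the connected clusters. The laws $Q_l^\pm$ are products over clusters, and singletons have $\Delta=0$.

The probability that some cluster has more than $k_0$ points is $O\{n(n\delta)^{k_0}\}$. This tends to zero for a large fixed $k_0$, so we may assume that there is no such cluster.

Multiply the densities (A4) over a cluster, and average over the prior. We have $a=O(r^{1/2})$ and $g+a^2=O(r)$, and the one-point terms agree for the two signs. The two mixture densities are therefore $1+O(r)$, and half their difference is
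$$\sum_{i<j}e_{ij}\,\psi_1(Y_i)\psi_1(Y_j)+O(r^{3/2}),\qquad|e_{ij}|\le r\,|g_0(u_i)g_0(u_j)|^{1/2}\,|c\{t(X_i)-t(X_j)\}|.$$
Here $e_{ij}=0$ when $g_0(u_i)$ and $g_0(u_j)$ have opposite signs, because $\eta_0$ and $\eta_1$ are independent.

The products $\psi_1(Y_i)\psi_1(Y_j)$ are orthogonal under the product law of $e$. If $N_l$ is the number of close pairs in the window, it follows that
$$\mathcal J_l\le\{1+O(r)\}\Psi_{11}^2\,\mathcal U_l+Cr^{5/2}N_l,\qquad\mathcal U_l=r^2\sum_{i<j}|g_0(u_i)g_0(u_j)|\,c^2\{t(X_i)-t(X_j)\}.$$
We have $EN_l=O(n^2h\delta)=O(y/r^2)$, so $r^{5/2}N_l=o_p(1)$.

The function $c$ is even, bounded and compactly supported, and $\delta/h\to0$. A change of variables therefore gives
$$E\,\mathcal U_l\le\{1+o(1)\}\,n^2h\delta r^2\,\bar f^2\int g_0^2\Lambda\int_0^\infty c^2.$$
Hoeffding's formula gives $\operatorname{Var}\mathcal U_l\le Cr^4(n^2h\delta+n^3h\delta^2)=o(1)$. Together with (7) and (A5), this proves (A7). ∎

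**Proof of Corollary 2.4.** If $\alpha\ge\alpha_*$, substitute $k=\lceil\log n/\log\log n\rceil$ in (3). Each of the three terms is $o\{(\log n/n)^{\beta/(2\beta+1)}\}$.

Now let $\alpha<\alpha_*$. Since $p\ge\beta$, there is a spline $g$ with $\|g-\sigma^2\|_\infty\le Ch_0^\beta$, see [15]. Apply the spline bound (A1) to $Z_i=\varepsilon_i^2-g(X_i)$. Then apply Lemma A.1 with $V_2=C/(nh_0)$, $V_q=C(nh_0)^{1-q}$, $t=\log n$ and $\tau=(nh_0)^{-1/2}/\log n$. This gives
$$\|\tilde\sigma^2-\sigma^2\|_\infty=O_p\big(n^{-\beta/(2\beta+1)}\sqrt{\log n}\big)=o_p(r).$$
An estimator with the stated property would therefore satisfy $\|\hat s_n-\sigma^2\|_\infty=o_p(r)$ uniformly on $\mathcal P$. This contradicts Theorem 2.3. ∎
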